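# Sharp Rates for SNR Estimation in Left-Correlated Gaussian Linear Systems with Smooth or Power-Law-Edged Signal Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately the signal-to-noise ratio (SNR) can be estimated from one output of an $M\times K$ Gaussian linear system with left correlation. We assume that $M$ and $K$ are comparable, that the correlation matrix is positive definite with bounded norm and trace of order $K$, and that $\mathrm{SNR}\ge 1/K$. The signal and the noise have i.i.d. entries with bounded kurtosis, and the signal density is smooth or has a power-law edge. The optimal relative error is given by a scalar fixed-point equation. The lower bound holds for Gaussian noise, even when the signal distribution is known. One algorithm attains it without knowing either distribution. For a square uncorrelated system with a uniform signal and fixed SNR, the optimal error is of order $K^{-1/3}$, whereas no estimator built from ridge regression costs does better than $K^{-1/4}$.

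## I. Introduction

Regularized estimators and detectors take the SNR as an input, and it must often be learned from the same vector that is to be decoded. Suliman, Alrashdi, Ballal and Al-Naffouri [1] do this by matching several ridge regression costs to their deterministic equivalents. Their method needs no knowledge of the signal or noise distribution. Their simulations include uniform signals, nearly square systems and nearly singular correlation matrices, but they give no bound on the estimation error.

In statistics, the problem has been treated by the method of moments [2], by optimized quadratic forms [3], and by Gaussian maximum likelihood [4], [5]. For comparable dimensions, these methods have relative error of order $K^{-1/2}$ when the *received* signal power is of the same order as the noise power. Verzelen and Gassiat [6] give minimax rates for the additive error in the proportion of explained variance. That loss does not determine the relative error in the SNR once the proportion approaches one. Lee and Deb [7] estimate a parametric signal distribution efficiently when $K\ll M^{2/3}$.

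We study the model of [1],

$$
\mathbf y=\mathbf W\mathbf x+\mathbf n,\qquad \mathbf W=\boldsymbol\Psi^{1/2}\overline{\mathbf W},\qquad \lambda_{\rm o}=\frac{\sigma_n^2}{\sigma_x^2}=\frac1{\rm SNR}. \tag{1}
$$

Here $\overline{\mathbf W}\in\mathbb R^{M\times K}$ has i.i.d. $\mathcal N(0,1)$ entries, and both $\overline{\mathbf W}$ and $\boldsymbol\Psi$ are known. In this normalization a fixed SNR makes the received signal about $K$ times stronger than the noise, so the results above do not give the optimal accuracy.

We find this accuracy. It depends on $K-M$, on the small eigenvalues of $\boldsymbol\Psi$, and on the signal density near the edge of its support. Ridge costs cannot use the last of these, and can lose a power of $K$ as a result.

Our algorithm combines three existing ideas: linear programming for regression with one-sided or bounded errors [8]–[10], the moment statistic of [2], and selection among estimates in the spirit of Lepskii [11]. The lower bound uses a second-order analogue of the Fisher information inequality for linear maps [12], applied after revealing the signal entries near the edge.

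Section II states the theorem and the algorithm. Section III contains the proof, and Section IV evaluates the rates in scenarios modeled on those of [1].

*Notations.* We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line and depend only on the quantities $A$, $\beta$ and $P$ introduced below. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. For random variables, $X\lesssim_pY$ means that $\mathbb P(|X|>tY)\le Ct^{-c}$ for all $t\ge1$. This relation is transitive and is preserved by sums and products.

## II. The Optimal Rate and an Algorithm That Attains It

**Assumption 1.** For a constant $A\ge1$, we have $1/A\le K/M\le A$ and $\operatorname{Tr}\boldsymbol\Psi\ge K/A$. The eigenvalues of $\boldsymbol\Psi$ satisfy $A\ge q_1\ge\dots\ge q_M>0$. Also, $0<\lambda_{\rm o}\le K$.

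**Assumption 2.** $\overline{\mathbf W}$, $\mathbf x$ and $\mathbf n$ are independent. Each of $\mathbf x/\sigma_x$ and $\mathbf n/\sigma_n$ has i.i.d. entries with mean zero, variance one and fourth moment at most $A$. We denote the distribution of $x_1/\sigma_x$ by $P$.

**Assumption 3.** $P$ has a density and is of *type* $\beta\in(0,2]$, in the following sense.

1. For each $\epsilon\in(0,1/2]$, $P$ is a mixture $(1-\epsilon')P_1+\epsilon'P_2$ with $\epsilon'\le\epsilon$, where $P_1$ has a $C^2$ density $f$ on $\mathbb R$ with
$$
J_1=\int \frac{(f')^2}{f}\le A\epsilon^{1-2/\beta},\qquad J_2=\int\frac{(f'')^2}{f}\le A\epsilon^{1-4/\beta}.
$$
2. If $\beta<2$, then, possibly after a reflection, $P$ is supported in some $[a,\infty)$ and $t^\beta/A\le P([a,a+t])\le At^\beta$ for $0<t\le1$.

**Remark 1** (On the Assumptions).

- No lower bound on $q_M$ and no upper bound on the SNR is imposed.
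- Gaussian laws, and Student laws with more than four degrees of freedom, have type 2 with $\epsilon'=0$.
- For $\beta<2$, the standardized laws $\mathrm{Gamma}(\beta)$ and $\mathrm{Beta}(\beta,\beta')$ with $\beta'\ge\beta$ have type $\beta$. To check item 1, put $\tau=c\epsilon^{1/\beta}$. Multiply the density by $\chi^4$, where $\chi$ is a smooth cutoff that vanishes within $\tau$ of the finite endpoints and equals one beyond distance $2\tau$. This removes mass $O(\tau^\beta)$ and gives $J_k\lesssim1+\int_\tau^1t^{\beta-1-2k}\,dt\lesssim\tau^{\beta-2k}$. In particular, the uniform law has type 1 and the arcsine law has type $1/2$.

Let $d=K-M$, which may be negative. For $\mu>0$, define

$$
u_i(\mu)=\frac{\mu}{\mu+q_i},\qquad U(\mu)=\sum_{i=1}^Mu_i,\qquad \mathcal I(\mu)=\sum_{i=1}^Mu_i^2+\frac{U^2}{|d|+U}. \tag{2}
$$

The function $\mathcal I$ increases continuously from zero, and

$$
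\mathcal I\le 2U,\qquad U\le\max(|d|,2\mathcal I). \tag{3}
$$

Let $N\in(0,K)$ solve

$$
N=d+U(\lambda_{\rm o}/D),\qquad D=K(N/K)^{2/\beta}. \tag{4}
$$

The solution exists and is unique, because the right side of the first equation decreases from $K$ as $N$ increases from zero. Set

$$
\mu_*=\lambda_{\rm o}/D,\qquad \mathcal I_\beta=\mathcal I(\mu_*).
$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $K\ge C$.*

*(a) Algorithm 1, which uses only $\mathbf y$, $\overline{\mathbf W}$ and $\boldsymbol\Psi$, returns $\hat\lambda$ such that*

$$
\mathbb P\left(\left|\hat\lambda/\lambda_{\rm o}-1\right|>t\,\mathcal I_\beta^{-1/2}\right)\le Ct^{-c},\qquad 1\le t\le\mathcal I_\beta^{1/2}. \tag{5}
$$

*Without Assumption 3, this still holds with $\mathcal I_2$ in place of $\mathcal I_\beta$.*

*(b) Let the noise be Gaussian. For every estimator $\hat\lambda$, even one that knows $P$ and $\sigma_x$, there is an inverse SNR $\lambda\in[\lambda_{\rm o}/2,\lambda_{\rm o}]$ at which*

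$$
\mathbb P_\lambda\left(\left|\hat\lambda/\lambda-1\right|\ge c\,(1+\mathcal I_\beta)^{-1/2}\right)\ge\frac13. \tag{6}
$$

*(c) If the estimator in (b) depends on the data only through $(\mathbf y,\mathbf W\mathbf W^T)$, then (6) holds with $\mathcal I_2$ in place of $\mathcal I_\beta$, whatever the type of $P$.*

*Proof.* See Section III. ∎

**Remark 2** (On Theorem 1).

- Halving $\lambda_{\rm o}$ changes $\mu_*$ by a factor of at most 2, and $\mathcal I_\beta$ by a factor of at most 4. Hence, over a factor-two range of SNR and all admissible noise laws, the optimal relative error has order $\min(1,\mathcal I_\beta^{-1/2})$. Consistent estimation over this range is possible exactly when $\mathcal I_\beta\to\infty$.
- The optimal ridge cost equals $\lambda\mathbf y^T(\mathbf W\mathbf W^T+\lambda\mathbf I)^{-1}\mathbf y$. Part (c) therefore covers the method of [1] with any number of regularization parameters, chosen and weighted in any way. It also covers the estimators of [2]–[5].
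- For $\beta=2$, equation (4) is the fixed-point equation for $\delta(t)$ in [1], with $\mu_*=\lambda_{\rm o}/K+\delta(K/\lambda_{\rm o})$.

The algorithm solves a subset of the equations exactly. The error of such a solution has one component in the null space of those equations, and an orthogonal component caused by the noise alone. The remaining equations are used to separate the two.

Rotate (1) to the eigenbasis of $\boldsymbol\Psi$, so that

$$
y_i=\sqrt{q_i}\,\mathbf g_i^T\mathbf x+\zeta_i ,
$$

where the $\mathbf g_i$ are independent standard Gaussian vectors and $\boldsymbol\zeta$ is a fixed rotation of $\mathbf n$.

A *level* is an integer $j\ge0$. For each level with $2^j\le\mathcal I(1)$, let $\mu\le1$ solve $\mathcal I(\mu)=2^j$. Put $u_i=u_i(\mu)$, $v_i=1-u_i$, and

$$
m=|d|+2^{j+2},\qquad B=\{i:m<i\le M-2m\},\qquad L=K-|B|.
$$

Let $H$ be the complement of $B$ in $\{1,\dots,M\}$. Let $\mathbf G_B$ have rows $\mathbf g_i^T$, $i\in B$, and let $\boldsymbol\Pi$ project onto its null space. Let $\mathcal F$ be the set of $\mathbf x'$ with $\sqrt{q_i}\,\mathbf g_i^T\mathbf x'=y_i$ for all $i\in B$. If $B$ is empty, then $\boldsymbol\Pi=\mathbf I$ and $\mathcal F=\mathbb R^K$.

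Write $\Lambda_k(\mathbf z)$ for the average of the $k$ smallest entries of $\mathbf z$, and take $k=200(L+1)$. We use up to three points $\hat{\mathbf x}\in\mathcal F$, each computed from the rows in $B$ alone:

- the point of minimum norm;
- if $B\ne\emptyset$ and $2k\le K$, a maximizer of $\Lambda_k(\mathbf x')$ and a maximizer of $\Lambda_k(-\mathbf x')$.

The last two solve linear programs. If a program is unbounded, we use the minimum-norm point instead. For each $\hat{\mathbf x}$, and with $i,l$ ranging over $H$, compute

$$
r_i=\frac{y_i-\sqrt{q_i}\,\mathbf g_i^T\hat{\mathbf x}}{\sqrt{\mu+q_i}},\qquad
S=\frac{\sum_{i\ne l}\sqrt{v_iv_l}\,r_ir_l\,\mathbf g_i^T\boldsymbol\Pi\mathbf g_l}{\sum_{i\ne l}v_iv_l}.
$$

Put $\kappa=L^{-1}\sum_{i\in B}\mu/q_i$, and $b_i=u_i+\kappa v_i$ for $i\in H$. The resulting *candidate* consists of a noise variance estimate and an error scale:

$$
\hat\sigma^2=\frac{\mu}{\|\mathbf b\|^2}\sum_{i\in H}b_i\,(r_i^2-v_iS),\qquad T=\frac\mu m\sum_{i\in H}r_i^2. \tag{7}
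$$

**Algorithm 1.**

1. Compute the candidates (7) at all levels with $2^j\le\mathcal I(1)$.
2. If $M>K$, add a candidate of level $\lfloor\log_2|d|\rfloor$ with $T=0$. Its $\hat\sigma^2$ is the least-squares residual sum of squares divided by $|d|$.
3. Among the candidates with $\hat\sigma^2\ge2^{-j/4}T$, take one of highest level and call its estimate $\tilde\sigma^2$.
4. Among all candidates, take one minimizing $2^{-j/4}(\tilde\sigma^2+T)$ and call its estimate $\hat\sigma_n^2$.
5. Set $\hat\sigma_x^2=(\|\mathbf y\|^2-M\hat\sigma_n^2)/(K\operatorname{Tr}\boldsymbol\Psi)$ and return $\hat\lambda=\hat\sigma_n^2/\hat\sigma_x^2$. Return 1 if any step is undefined.

## III. Proof

The algorithm is scale invariant, so we take $\sigma_x=1$ and write $\sigma^2=\sigma_n^2=\lambda_{\rm o}$. For a fixed symmetric matrix $\mathbf Q$, Assumption 2 gives

$$
\mathbb E\,\boldsymbol\zeta^T\mathbf Q\boldsymbol\zeta=\sigma^2\operatorname{Tr}\mathbf Q,\qquad \operatorname{var}(\boldsymbol\zeta^T\mathbf Q\boldsymbol\zeta)\lesssim\sigma^4\|\mathbf Q\|_F^2. \tag{8}
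$$

### A. Each candidate is accurate relative to its error scale

**Lemma 1.** *Every candidate of level $j$ satisfies $\hat\sigma^2-\sigma^2\lesssim_p2^{-j/2}(\sigma^2+T)$. The candidates (7) also satisfy $T\lesssim_p\sigma^2+\mu\|\mathbf x-\hat{\mathbf x}\|^2$.*

*Proof.* For the least-squares candidate, apply (8) conditionally on $\mathbf W$. Now consider (7).

*Deterministic bounds.* By (3), and since $u_i$ increases with $i$, every $\mu'$ with $\mathcal I(\mu')\le2^{j+1}$ satisfies

$$
U(\mu')\le m,\qquad u_i(\mu')\le\frac{U(\mu')}{2m}\le\frac12,\qquad \frac{\mu'}{q_i}\le2u_i(\mu')\qquad(i\le M-2m). \tag{9}
$$

Write $U=U(\mu)=U_B+U_H$, split according to the two sets of rows. We have $m\le8(|d|+U)$, $|H|\le3m$ and $L\le4m$. If $B\neq\emptyset$, then $L=d+3m\ge2m$. It follows that $U_B/(4m)\le\kappa\le1$.

The sum $V=\sum_Hv_i$ is at least $\max(2,cm)$. Indeed, if $B\ne\emptyset$, the first $m\ge4$ rows have $v_i\ge1/2$. If $B=\emptyset$, then $V\ge\operatorname{Tr}\boldsymbol\Psi/(1+A)\gtrsim K\gtrsim m$.

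By Cauchy–Schwarz, $\sum_Hu_i^2\ge U_H^2/(3m)$ and $\sum_Hv_i^2\gtrsim m$. By (9), $\sum_Bu_i^2\le U^2/(2m)$. Therefore

$$
\|\mathbf b\|^2\ge\sum_Hu_i^2+\kappa^2\sum_Hv_i^2\gtrsim\sum_Hu_i^2+\frac{U^2}{m}\gtrsim\mathcal I(\mu)=2^j. \tag{10}
$$

*The component caused by noise.* Put $\mathbf h=\mathbf x-\hat{\mathbf x}$, $\theta=\sigma^2/\mu$ and $R=\|\mathbf h\|^2+\theta$. Let $\mathbf w$ be the minimum-norm solution of $\mathbf G_B\mathbf w=(\zeta_i/\sqrt{q_i})_{i\in B}$. Then $\mathcal F=\mathbf x+\mathbf w+\ker\mathbf G_B$, so

$$
\|\mathbf h\|^2=\|\boldsymbol\Pi\mathbf h\|^2+\|\mathbf w\|^2.
$$

Each diagonal entry of $(\mathbf G_B\mathbf G_B^T)^{-1}$ has the law of $1/\chi^2_{L+1}$. By rotation invariance, conditionally on $\boldsymbol\zeta$,

$$
\|\mathbf w\|^2\overset{\rm law}=\frac{\sum_B\zeta_i^2/q_i}{\chi^2_{L+1}}. \tag{11}
$$

By (8) and (9), the numerator has mean $\theta\kappa L$ and variance $O(\theta^2L)$. Hence

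$$
\|\mathbf w\|^2-\theta\kappa\lesssim_p\theta/\sqrt m. \tag{12}
$$

This also holds for $B=\emptyset$, where $\mathbf w=0$ and $\kappa=0$.

*The null-space component.* Condition on $(\mathbf x,\boldsymbol\zeta,\mathbf G_B)$. The vectors $\mathbf g_i$, $i\in H$, remain independent standard Gaussians, and

$$
r_i=\sqrt{v_i}\,\mathbf g_i^T\mathbf h+e_i,\qquad e_i=\zeta_i/\sqrt{\mu+q_i}.
$$

The vectors $\boldsymbol\xi_i=\sqrt{v_i}\,r_i\boldsymbol\Pi\mathbf g_i$ are conditionally independent, with mean $v_i\boldsymbol\Pi\mathbf h$ and covariance at most $(2\|\mathbf h\|^2+e_i^2)\boldsymbol\Pi$. Thus $S$ has conditional mean $\|\boldsymbol\Pi\mathbf h\|^2$.

Let $\Sigma=\sum_H(2\|\mathbf h\|^2+e_i^2)$. Unconditionally $\mathbb Ee_i^2=\theta u_i$, so $\Sigma\lesssim_pmR$. Separating the terms that are linear and quadratic in the centered $\boldsymbol\xi_i$ bounds the conditional variance:

$$
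\operatorname{var}\Big(\sum_{i\ne l}\boldsymbol\xi_i^T\boldsymbol\xi_l\Big)\le4|H|^2\|\mathbf h\|^2\Sigma+2L\Sigma^2\lesssim_pm^3R^2.
$$

The denominator of $S$ is at least $V^2-V\gtrsim m^2$. Together with (12), this gives

$$
\|\mathbf h\|^2-S-\theta\kappa\lesssim_pR/\sqrt m. \tag{13}
$$

*The estimate.* Decompose

$$
r_i^2-v_iS-\theta b_i=\big(r_i^2-v_i\|\mathbf h\|^2-e_i^2\big)+\big(e_i^2-\theta u_i\big)+v_i\big(\|\mathbf h\|^2-S-\theta\kappa\big).
$$

Multiply by $b_i$ and sum over $H$. Each of the three sums is $\lesssim_p\|\mathbf b\|R$:

- The first is conditionally centered, with variance at most $\sum b_i^2(2\|\mathbf h\|^4+4\|\mathbf h\|^2e_i^2)$.
- The second is controlled by (8).
- The third is controlled by (13) and $\sum b_i\le\sqrt{3m}\,\|\mathbf b\|$.

By (10), it follows that

$$
\hat\sigma^2-\sigma^2\lesssim_p2^{-j/2}\big(\sigma^2+\mu\|\mathbf h\|^2\big).
$$

Markov's inequality gives $T\lesssim_p\sigma^2+\mu\|\mathbf h\|^2$. In the other direction, for $\mathbf h\neq0$ and $s>0$, we have conditionally

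$$
\mathbb E\,e^{-s\sum_Hr_i^2}\le\prod_H(1+2sv_i\|\mathbf h\|^2)^{-1/2}\le(2sV\|\mathbf h\|^2)^{-1/2}.
$$

Taking $s=t/(V\|\mathbf h\|^2)$ yields $\mathbb P(\sum_Hr_i^2\le V\|\mathbf h\|^2/t)\le2/\sqrt t$. Thus $\mu\|\mathbf h\|^2\lesssim_pT$, which completes the proof. ∎

### B. One candidate has the optimal level and a small error scale

In proving (a) we may assume that $\mathcal I_\beta$ exceeds a large constant, since (5) is otherwise trivial.

**Lemma 2.** *There is a candidate, determined by the model parameters, whose level $j_*$ satisfies $2^{j_*}\asymp\mathcal I_\beta$ and whose error scale satisfies $T_*\lesssim_p\sigma^2$ outside an event of probability $Ce^{-c\mathcal I_\beta}$.*

*Proof.* If $d<-N$, then $|d|\le U(\mu_*)\le2|d|$. So $\mathcal I_\beta\asymp|d|$, and the least-squares candidate works.

Otherwise $|d|\le N$ and $U(\mu_*)\le2N$. Take

$$
j_*=\lfloor\log_2\mathcal I(\min(\mu_*,1))\rfloor .
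$$

Since $\mathcal I(1)\ge M/(1+A)^2$ and $\mathcal I\le2M$, we have $2^{j_*}\asymp\mathcal I_\beta$. At this level $\mu\le\mu_*$, and (3) gives $m\le17N$. By Lemma 1, it suffices to show $\mu\|\mathbf h\|^2\lesssim_p\sigma^2$. Recall that $\sigma^2=\mu_*D$, and fix a small constant $c_1$.

*Case 1: $\beta=2$ or $m\ge c_1K$.* Here $N\lesssim D$. The minimum-norm point has $\mathbf h=\boldsymbol\Pi\mathbf x-\mathbf w$. We have $\mathbb E\|\boldsymbol\Pi\mathbf x\|^2=L\lesssim D$, and (12) gives $\mu\|\mathbf w\|^2\lesssim_p\sigma^2$. This proves the claim without using Assumption 3.

*Case 2: $\beta<2$ and $m<c_1K$.* For small $c_1$, this forces $\mu_*\le1$, $B\ne\emptyset$ and $4Ak\le K$. In particular, (9) applies to $\mu_*$. It gives $N\le2m$ and, with (11),

$$
\mathbb E\|\mathbf w\|^2=\frac{D}{L-1}\sum_B\frac{\mu_*}{q_i}\le2D. \tag{14}
$$

By symmetry we may suppose that the edge $a$ is on the left. We use the maximizer of $\Lambda_k(\mathbf x')$. Put $\tau=(N/K)^{1/\beta}=\sqrt{D/K}$, and let $\mathcal J$ index the $2k$ smallest entries of $\mathbf x$. The expected number of entries below $a+(4Ak/K)^{1/\beta}$ is at least $4k$. So, by Chernoff's bound, $\max_{l\in\mathcal J}x_l\le a+C\tau$ with probability at least $1-e^{-k/2}$.

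Let $\mathcal E$ be the preimage under $\mathbf G_B$ of the line spanned by $(\zeta_i/\sqrt{q_i})_{i\in B}$. Use any fixed line if that vector vanishes. Then $\mathcal F-\mathbf x\subset\mathcal E$. Given $(\mathbf x,\boldsymbol\zeta)$, the subspace $\mathcal E$ is uniformly distributed with dimension $L+1$. We claim that, with probability at least $1-Ce^{-cm}$,

$$
\Lambda_k(\mathbf z_{\mathcal J})\le-\frac{\|\mathbf z\|}{30\sqrt K}\qquad\text{for all }\mathbf z\in\mathcal E. \tag{15}
$$

To prove this, represent $\mathcal E$ as the range of a standard Gaussian $K\times(L+1)$ matrix $\mathbf Z$. Fix a unit vector $\boldsymbol\omega$. Pairing the $2k$ entries of $\mathbf Z_{\mathcal J}\boldsymbol\omega$ and taking the smaller of each pair gives

$$
\mathbb E\,\Lambda_k(\mathbf Z_{\mathcal J}\boldsymbol\omega)\le-1/\sqrt\pi .
$$

Since $\Lambda_k$ is $k^{-1/2}$-Lipschitz, Gaussian concentration gives $\Lambda_k(\mathbf Z_{\mathcal J}\boldsymbol\omega)\le-0.3$ with probability at least $1-e^{-k/30}$. As $k=200(L+1)$, we can take a union bound over a $1/20$-net of the sphere with at most $41^{L+1}$ points. Also, $\|\mathbf Z_{\mathcal J}\|\le4\sqrt k$ and $\|\mathbf Z\|\le3\sqrt K$ with probability at least $1-2e^{-k/2}$. On these events $\Lambda_k(\mathbf Z_{\mathcal J}\boldsymbol\omega)\le-0.1$ for every unit $\boldsymbol\omega$, and (15) follows by homogeneity.

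Consequently, every $\mathbf x'\in\mathcal F$ satisfies

$$
\Lambda_k(\mathbf x')\le\Lambda_k(\mathbf x'_{\mathcal J})\le a+C\tau-\frac{\|\mathbf x'-\mathbf x\|}{30\sqrt K}. \tag{16}
$$

In particular, the maximum is attained. Since $\mathbf x+\mathbf w\in\mathcal F$,

$$
\Lambda_k(\hat{\mathbf x})\ge a-\frac1k\sum_{l=1}^K(a-x_l-w_l)_+. \tag{17}
$$

The vector $\mathbf w$ is independent of $\mathbf x$, so Assumption 3 gives $\mathbb E[(a-x_l-w_l)_+\mid\mathbf w]\le A|w_l|^{1+\beta}$. It is also spherically symmetric. Hence, given $\|\mathbf w\|$, the term subtracted in (17) has mean at most

$$
C\,\frac Kk\left(\frac{\|\mathbf w\|}{\sqrt K}\right)^{1+\beta}.
$$

By (14), that term is therefore $\lesssim_p(K/k)\tau^{1+\beta}=(N/k)\tau\le\tau$. Comparing (16) with (17) gives $\|\mathbf h\|^2\lesssim_pK\tau^2=D$, as required. ∎

### C. Proof of part (a)

Discard the exceptional event of Lemma 2. For each candidate put

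$$
\eta=\frac{2^{j/2}\,|\hat\sigma^2-\sigma^2|}{\sigma^2+T}.
$$

Lemma 1 gives $\eta\lesssim_p1$, and there are at most four candidates per level.

With probability at least $1-C2^{-cj_*}$, we have $T_*\le2^{j_*/8}\sigma^2$, and $\eta\le2^{j/8}$ for all candidates with $j\ge j_*$. On this event the estimate of the candidate in Lemma 2 is at least $\sigma^2/2\ge2^{-j_*/4}T_*$. Step 3 therefore selects a level $j\ge j_*$, and

$$
|\tilde\sigma^2-\sigma^2|\le2^{-3j/8}\big(\sigma^2+2^{j/4}\tilde\sigma^2\big)\le2^{-j_*/8}(\sigma^2+\tilde\sigma^2).
$$

Since $j_*$ is large, $\sigma^2/2\le\tilde\sigma^2\le2\sigma^2$.

Let $Y=4(1+T_*/\sigma^2)$, so that $Y\lesssim_p1$. The candidate selected in Step 4 satisfies

$$
\sigma^2\le\sigma^2+T\le Y\,2^{(j-j_*)/4}\sigma^2 .
$$

In particular $2^{(j_*-j)/4}\le Y$, and so

$$
\left|\frac{\hat\sigma_n^2}{\sigma^2}-1\right|\le Y\,2^{-j_*/2}\,\eta\,2^{-(j-j_*)/4}\le Y^3\,2^{-j_*/2}\max\big\{\eta\,2^{-|j-j_*|/4}\big\}.
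$$

The maximum runs over all candidates. It is $\lesssim_p1$ by a union bound, since the tail probabilities decay geometrically in $|j-j_*|$.

Finally, conditioning on $(\mathbf x,\boldsymbol\zeta)$ and using $\sigma^2\le K$ shows that $\|\mathbf y\|^2$ has mean $K\operatorname{Tr}\boldsymbol\Psi+M\sigma^2$ and variance $O(K^3)$. Hence

$$
\hat\sigma_x^2-1\lesssim_pK^{-1/2}+|\hat\sigma_n^2/\sigma^2-1| .
$$

Since $\mathcal I_\beta\le2M$, both variance estimates have relative error $\lesssim_p\mathcal I_\beta^{-1/2}$ outside the discarded events. These events have total probability at most $C\mathcal I_\beta^{-c}\le Ct^{-c}$. If both relative errors are at most $t\mathcal I_\beta^{-1/2}/4$, then that of $\hat\lambda$ is at most $t\mathcal I_\beta^{-1/2}$. This proves (5). ∎

### D. An information inequality

In the strong directions of the matrix, extra noise can be imitated by a perturbation of the signal. The next lemma quantifies this.

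Let $\mathbf W'$ be a fixed $M\times K'$ matrix of rank at least $p$. Let $(s_l,\boldsymbol\omega_l)$, $l\le p$, be the $p$ leading eigenpairs of $\mathbf W'^T\mathbf W'$, and put

$$
\boldsymbol\Gamma=\sum_{l\le p}s_l^{-1}\boldsymbol\omega_l\boldsymbol\omega_l^T .
$$

**Lemma 3.** *Let $\mathbf x'$ have a $C^2$ density $F$ with integrable first and second derivatives, and let $\mathbf z\sim\mathcal N(0,\mathbf I_M)$ be independent of it. The Fisher information about $s$ in $\mathbf W'\mathbf x'+\sqrt s\,\mathbf z$ satisfies*

$$
\mathrm{FI}(s)\le\frac14\int\frac{(\operatorname{Tr}\boldsymbol\Gamma\nabla^2F)^2}{F}+\frac{M-p}{2s^2}. \tag{18}
$$

*Proof.* The matrix $\boldsymbol\Gamma'=\mathbf I-\mathbf W'\boldsymbol\Gamma\mathbf W'^T$ is a projection of rank $M-p$. For the $\mathcal N(0,s\mathbf I)$ density $\varphi_s$, the heat equation gives

$$
2\partial_s\varphi_s(\mathbf y-\mathbf W'\mathbf x')=\big[\operatorname{Tr}(\boldsymbol\Gamma\nabla^2_{\mathbf x'})+\operatorname{Tr}(\boldsymbol\Gamma'\nabla^2_{\mathbf y})\big]\varphi_s(\mathbf y-\mathbf W'\mathbf x').
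$$

Integrate against $F$, and integrate the first term by parts twice. This shows that twice the score is the conditional expectation, given the observation, of

$$
\frac{\operatorname{Tr}\boldsymbol\Gamma\nabla^2F(\mathbf x')}{F(\mathbf x')}+\frac{\mathbf z^T\boldsymbol\Gamma'\mathbf z-\operatorname{Tr}\boldsymbol\Gamma'}{s}.
$$

These two terms are independent and centered, so Jensen's inequality gives (18). ∎

We now choose $p$. From here on, $u_i$ and $U$ are evaluated at $\mu_*$. Set

$$
m_0=\begin{cases}\#\{i:u_i>1/2\},& d\ge U+16,\\ \lceil2U\rceil+16,&d<U+16,\end{cases}\qquad p=(M-m_0)_+ .
$$

In the first case $m_0\le4\sum u_i^2$. In the second, $|d|\le U+16$ because $d+U=N>0$, and so $\mathcal I_\beta\ge U^2/(2U+16)$. In both cases $u_i\le1/2$ for $i\le p$. Thus

$$
M-p\lesssim1+\mathcal I_\beta,\qquad \lambda_{\rm o}/q_i\le2Du_i\quad(i\le p). \tag{19}
$$

If $p\ge1$, then $K-p=d+m_0\ge\max\{16,(d+2U)/3\}$ in both cases. Consequently

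$$
K-p\ge\max\{16,\ N/3,\ (|d|+U)/6\}. \tag{20}
$$

**Lemma 4.** *Suppose $p\ge1$. Let $\mathbf W'$ consist of $K'$ prescribed columns of $\mathbf W$, where $\ell=K'-p\ge(K-p)/2$. Then*

$$
\lambda_{\rm o}^2\,\mathbb E\|\boldsymbol\Gamma\|_F^2\lesssim\frac{D^2}{N^2}\,\mathcal I_\beta,\qquad
\lambda_{\rm o}^2\,\mathbb E\sum_l\Gamma_{ll}^2\lesssim\frac{\lambda_{\rm o}^2}{K}\,\mathbb E(\operatorname{Tr}\boldsymbol\Gamma)^2\lesssim\frac{D^2}{NK}\,\mathcal I_\beta .
$$

*Proof.* Let $\boldsymbol\Omega=\operatorname{diag}(1/q_1,\dots,1/q_p)$. The leading $p\times p$ block of $\mathbf W'\mathbf W'^T$ is $\boldsymbol\Omega^{-1/2}\mathbf Y\boldsymbol\Omega^{-1/2}$, where $\mathbf Y$ is a standard Wishart matrix with $K'$ degrees of freedom. Cauchy interlacing gives

$$
\operatorname{Tr}\boldsymbol\Gamma\le\operatorname{Tr}(\boldsymbol\Omega\mathbf Y^{-1}),\qquad \|\boldsymbol\Gamma\|_F^2\le\operatorname{Tr}[(\boldsymbol\Omega\mathbf Y^{-1})^2].
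$$

We have $\ell\ge8$. The inverse Wishart moment formula [13], valid for $\ell\ge4$, states that

$$
\mathbb E\operatorname{Tr}[(\boldsymbol\Omega\mathbf Y^{-1})^2]=\frac{(\ell-1)\operatorname{Tr}\boldsymbol\Omega^2+(\operatorname{Tr}\boldsymbol\Omega)^2}{\ell(\ell-1)(\ell-3)} .
$$

Each diagonal entry of $\mathbf Y^{-1}$ has the law of $1/\chi^2_{\ell+1}$, so Minkowski's inequality gives

$$
\mathbb E[\operatorname{Tr}(\boldsymbol\Omega\mathbf Y^{-1})]^2\le\frac{(\operatorname{Tr}\boldsymbol\Omega)^2}{(\ell-1)(\ell-3)}.
$$

By (19), therefore,

$$
\lambda_{\rm o}^2\,\mathbb E\|\boldsymbol\Gamma\|_F^2\lesssim\frac{D^2}{\ell^2}\Big(\sum u_i^2+\frac{U^2}{\ell}\Big),\qquad \lambda_{\rm o}^2\,\mathbb E(\operatorname{Tr}\boldsymbol\Gamma)^2\lesssim\frac{D^2U^2}{\ell^2}.
$$

Now apply (20). For the diagonal entries, note that the law of $\boldsymbol\Gamma$ is invariant under orthogonal conjugation and that $K'\ge K/2$. Hence

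$$
\mathbb E\sum_l\Gamma_{ll}^2=\frac{\mathbb E[(\operatorname{Tr}\boldsymbol\Gamma)^2+2\|\boldsymbol\Gamma\|_F^2]}{K'+2}\le\frac6K\,\mathbb E(\operatorname{Tr}\boldsymbol\Gamma)^2 .\qquad∎
$$

### E. Proof of parts (b) and (c)

*Part (b).* Put $\gamma=c_2(1+\mathcal I_\beta)^{-1/2}$ with $c_2\le1/2$ small, and let $\lambda_1=(1-\gamma)\lambda_{\rm o}$. The events $|\hat\lambda/\lambda-1|<\gamma/2$ for $\lambda=\lambda_{\rm o}$ and $\lambda=\lambda_1$ are disjoint. It therefore suffices to show that the two data distributions are within total variation distance $0.3$. By Cauchy–Schwarz, this distance for a family with Fisher information $\mathrm{FI}(s)$ is at most

$$
\frac12\int_{\lambda_1}^{\lambda_{\rm o}}\sqrt{\mathrm{FI}(s)}\,ds. \tag{21}
$$

Revealing more information can only increase the distance. If $p=0$, reveal $\mathbf x$. Then $\mathrm{FI}(s)=M/(2s^2)$, and (19) and (21) finish the proof.

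If $p\ge1$, generate each signal entry from the mixture in Assumption 3, with $\epsilon=N/(60K)$. Reveal which entries were drawn from $P_2$, together with their values. By (20) and Markov's inequality, at most $(K-p)/2$ entries are revealed with probability at least $0.9$.

Subtracting their contribution from $\mathbf y$ leaves the model of Lemma 3 with $F=f^{\otimes K'}$. The variables $(f''/f)(x_l)$ and $(f'/f)(x_i)(f'/f)(x_l)$, $i<l$, are centered and mutually orthogonal. Therefore

$$
\int\frac{(\operatorname{Tr}\boldsymbol\Gamma\nabla^2F)^2}{F}=J_2\sum_l\Gamma_{ll}^2+2J_1^2\sum_{i\ne l}\Gamma_{il}^2 .
$$

Our choice of $\epsilon$ gives $J_1\lesssim N/D$ and $J_2\lesssim NK/D^2$. When at most $(K-p)/2$ entries are revealed, Lemmas 3 and 4 and (19) yield

$$
\mathbb E_{\mathbf W}\,\mathrm{FI}(s)\lesssim(1+\mathcal I_\beta)/\lambda_{\rm o}^2,\qquad\lambda_{\rm o}/2\le s\le\lambda_{\rm o}. \tag{22}
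$$

The joint law of $\mathbf W$ and the revealed information does not depend on $s$. Averaging (21) over it bounds the distance by $0.1+Cc_2$, which is at most $0.3$ for small $c_2$.

*Part (c).* Define $N$, $D$, $p$ and $\gamma$ using $\beta=2$, so that $D=N$. Neither (19), (20) nor Lemma 4 involves the signal distribution. By right rotation invariance of $\mathbf W$, the law of $(\mathbf y,\mathbf W\mathbf W^T)$ given $\mathbf x$ depends on $\mathbf x$ only through

$$
Z=(\|\mathbf x\|^2-K)/\sqrt K .
$$

Prokhorov's theorem [14] states that normalized sums of i.i.d. variables with a density and finite variance converge to their normal limit in total variation. So $Z$ converges in this sense to $\mathcal N(0,\operatorname{var}x_1^2)$ under $P$, and to $\mathcal N(0,2)$ under the standard Gaussian density $\varphi$ on $\mathbb R^K$.

Choose a smooth, compactly supported $\chi$ such that reweighting $\mathcal N(0,2)$ by $\phi=\chi^4$ gives a probability measure within distance $0.05$ of $\mathcal N(0,\operatorname{var}x_1^2)$. Define the density

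$$
F(\mathbf x)=c_K\,\phi(Z)\,\varphi(\mathbf x),
$$

whose normalizing constant $c_K$ tends to one. For large $K$, replacing the signal law by $F$ changes the law of $(\mathbf y,\mathbf W\mathbf W^T)$ by at most $0.1$ at each noise variance.

Apply Lemma 3 with $\mathbf W'=\mathbf W$. Differentiation gives

$$
\frac{\operatorname{Tr}\boldsymbol\Gamma\nabla^2F}{F}=\big(\mathbf x^T\boldsymbol\Gamma\mathbf x-\operatorname{Tr}\boldsymbol\Gamma\big)+\frac{\phi'}{\phi\sqrt K}\big(2\operatorname{Tr}\boldsymbol\Gamma-4\mathbf x^T\boldsymbol\Gamma\mathbf x\big)+\frac{4\phi''}{\phi K}\,\mathbf x^T\boldsymbol\Gamma\mathbf x .
$$

The functions $\phi$, $(\phi')^2/\phi$ and $(\phi'')^2/\phi$ are bounded. Taking Gaussian moments therefore bounds the integral in (18) by $C[\|\boldsymbol\Gamma\|_F^2+(\operatorname{Tr}\boldsymbol\Gamma)^2/K]$. Lemma 4 with $D=N\le K$ now gives (22) with $\mathcal I_2$.

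The two original laws of $(\mathbf y,\mathbf W\mathbf W^T)$ are thus within distance $0.2+Cc_2\le0.3$, and the conclusion follows as in (b). ∎

## IV. Results for Specific Scenarios

We now solve (4) up to constants, under Assumptions 1–3. "Optimal" and "consistent" have the meaning given in Remark 2. If $M\le K$, then $\mu_*\lesssim1$, since $\mu_*\ge1$ implies $N\ge U\gtrsim K$ and hence $D\asymp K$.

*1) Well-conditioned correlation.* Suppose $q_M\ge1/A$ and $M\le K$. Then $U\asymp K\mu_*$, so

$$
\lambda_{\rm o}\asymp U\Big(\frac{d+U}{K}\Big)^{2/\beta},\qquad\mathcal I_\beta\asymp\frac{U^2}{d+U}.
$$

Thus $\mathcal I_\beta\to\infty$ exactly when $U/\sqrt{d+1}\to\infty$. Consistent estimation is possible if and only if

$$
\mathrm{SNR}=o\left(\frac{K^{2/\beta}}{(K-M+1)^{2/\beta+1/2}}\right).
$$

At fixed SNR, treating the cases $d\le U$ and $d>U$ separately gives

$$
\mathcal I_\beta^{-1/2}\asymp K^{-1/(\beta+2)}+\sqrt d\,(d/K)^{2/\beta}.
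$$

| Signal, at fixed SNR | Optimal error for $M=K$ | Consistency is possible exactly when |
|---|---|---|
| Gaussian or Student ($\beta=2$) | $K^{-1/4}$ | $K-M=o(K^{2/3})$ |
| Uniform ($\beta=1$) | $K^{-1/3}$ | $K-M=o(K^{4/5})$ |
| Arcsine ($\beta=1/2$) | $K^{-2/5}$ | $K-M=o(K^{8/9})$ |

By Theorem 1(c), ridge costs cannot improve on the first row for any of these signals. For example, take a uniform signal, Gaussian noise and $K-M\asymp K^{3/4}$. Every estimator based on ridge costs is then inconsistent, while Algorithm 1 has error of order $K^{-1/8}$.

If $M/K$ tends to a limit below one, no estimator is consistent at fixed SNR. Such systems satisfy the assumptions of [1], so those assumptions alone cannot guarantee accurate SNR estimation.

*2) Nearly singular correlation.* In Scenario (a) of [1], the diagonal entries of $\boldsymbol\Psi^{1/2}$ are uniform on $[0,1]$. Consider its deterministic counterpart, with eigenvalues $(i/M)^2$, $i=1,\dots,M$. Take $M\le K$ and fixed SNR. Since $1/K\lesssim\mu_*\lesssim1$, comparison with an integral gives $\sum u_i^2\asymp U\asymp K\sqrt{\mu_*}$. Hence

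$$
\mathcal I_\beta\asymp U,\qquad U^2\Big(\frac{d+U}{K}\Big)^{2/\beta}\asymp K .
$$

For $M=K$, the optimal error has order $K^{-(\beta+2)/(4\beta+4)}$. This is $K^{-3/8}$ for a uniform signal, while ridge costs cannot do better than $K^{-1/3}$.

For $K-M\asymp K$, the optimal error has order $K^{-1/4}$ for every $\beta$. In this case the weak rows make consistent estimation possible where it is impossible for $\boldsymbol\Psi=\mathbf I$.

## V. Conclusions

Under Assumptions 1–3, the optimal relative error of SNR estimation in (1) has order $\min(1,\mathcal I_\beta^{-1/2})$, and one distribution-free algorithm attains it whenever consistency is possible. For square and nearly square systems whose signal density has a sharp edge, no choice or weighting of ridge costs avoids the polynomial losses exhibited in Section IV.

The lower bounds use Gaussian noise and do not cover discrete signal constellations. The constants in the algorithm were chosen to keep the proof short, and we make no claim about its performance in small dimensions.
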